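\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bT}{\bar{\Theta}}

\title{Multiscale Ellipsoid Margin: Optimal Bounds at Every Accuracy for Contextual and Inverse Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider learning the objective of a contextual linear program from observed optimal solutions. Sun, Liu and Li bounded the number of mistakes under a uniform margin on the reduced costs. Recent work bounds the total loss by $O(\sqrt D)$ without a margin, where $D$ is the number of parameters. We strengthen both guarantees with one deterministic polynomial-time algorithm that needs no tuning. For noiseless data and a parameter of norm at most one, its losses satisfy
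\[
\sum_t\min\{\ell_t,\epsilon\}=O\Big(D\epsilon\log\Big(1+\frac{1}{\epsilon\sqrt D}\Big)\Big)
\quad\text{for all $\epsilon>0$ simultaneously,}
\]
and this order is optimal for every $\epsilon$. In particular, the total loss outside the $k$ worst periods is $O(\sqrt D)\,e^{-\Omega(k/D)}$; the case $k=0$ is the best previously known total-loss bound. Under the assumptions of Sun, Liu and Li, we also determine the minimax number of mistakes and the minimax out-of-sample error up to absolute constants.
\end{abstract}

\section{Introduction}

In many decision problems the objective depends on observable covariates, but the data record only the decisions that were taken. \citet{sun} proposed to learn from such data through the optimality condition of the underlying linear program (LP), an approach they named maximum optimality margin (MOM). Their guarantees for recovering the optimal solution require every sample to satisfy this condition with a common margin. With continuous covariates, near ties usually rule that out, and serious mistakes are mixed with harmless ones that the learner cannot tell apart. In this paper, we show that one algorithm can control the losses of all sizes at once, at the optimal rate.

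We begin with the formulation and then review earlier work. The underlying problem is
\[
\mathrm{LP}(c,A,b)\coloneqq\min\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge0,
\]
with $c\in\R^n$, $A\in\R^{m\times n}$ and $b\in\R^m$. Each instance comes with covariates $z\in\R^d$, and its objective is predicted by $\Theta z$ for a matrix $\Theta\in\R^{n\times d}$. We write $D=nd$ and identify such matrices with vectors in $\R^D$. Logarithms are natural unless a base is shown.

\medskip\noindent\textbf{Online contextual and inverse LP}

In period $t$ the learner chooses $\Theta_t$, receives $(A_t,b_t,z_t)$, and prescribes an optimal solution $x_t$ of $\mathrm{LP}(\Theta_tz_t,A_t,b_t)$. A learner of this form is called \emph{proper}. It then observes an optimal solution $x_t^*$ of $\mathrm{LP}(c_t,A_t,b_t)$, but never $c_t$. The instances may be chosen adaptively. With the estimate loss $\ell_t=c_t^\top(x_t-x_t^*)$, we use three performance measures:
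\[
\text{mistakes: }\#\{t:x_t\ne x_t^*\},\qquad
\text{total loss: }\sum_t\ell_t,\qquad
\text{clipped loss: }\sum_t\min\{\ell_t,\epsilon\}.
\]
The clipped loss tends to the total loss as $\epsilon\to\infty$. After division by $\epsilon$, it tends to the number of suboptimal decisions as $\epsilon\to0$.

\medskip\noindent\textbf{Learning with a margin}

Let $\bT$ bound the norm of a parameter whose reduced costs are at least one, and let $\bar\sigma$ bound the norm of the inverse optimal basis. \citet[Propositions 1 and 5]{sun} give an out-of-sample error bound of $O((1+\bT^2+m\bar\sigma^2)/\sqrt T)$ and a mistake bound of $\bT^2(1+\bar\sigma^2m^2n)$. With $\kappa^2=\bT^2(1+m\bar\sigma^2)$, we show that the optimal orders are
\[
\min\{\kappa^2,D,T\}/T\qquad\text{and}\qquad D\log(1+\kappa^2/D).
\]
For a related margin condition, \citet{kitaoka} obtains $O(\kappa^2)$ and $O(D\kappa\log(2\kappa))$ mistakes, where $\kappa$ is again the inverse normalized margin. Logarithmic dependence on a uniform margin is classical for halfspaces \citep{maass,gilad}, and offline rates of order $D/T$ are proved by \citet{fatemi}; see also \citet{daniely}. Our main contribution is the guarantee without a margin, from which the mistake bound follows.

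\medskip\noindent\textbf{Bounding the total loss}

For a parameter in the unit ball, the total loss was bounded by $O(\sqrt T)$ \citep{barmann}, by $O(D^4\log T)$ \citep{besbes}, and by $O(D\log T)$ \citep{gollapudi,stbo}. \citet{dewa} and \citet{cai} obtained $O(D)$. \citet{sakaueA} reached the optimal order $\sqrt D$, \citet{gupta} did so in polynomial time, and \citet{zhou} reduced the work to $O(D^2)$ per period.

A total loss of $\sqrt D$ still allows $\sqrt D/\epsilon$ losses of size $\epsilon$. The closest result that excludes this at all scales is the tail bound of \citet{dewa}, whose improper rule votes over exponentially large covers. Table~\ref{tab} compares the guarantees. To our knowledge, the bound in its last row is new even without a restriction on computation.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
 & Total loss & $\#\{t:\ell_t\ge\epsilon\}$, all $\epsilon\le1$ & Proper, efficient\\
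\midrule
\citet{dewa} & $D$ & $D\log(2/\epsilon)$ & no\\
\citet{cai} & $D$ & $D/\epsilon$ & yes\\
\citet{sakaueA}, in expectation & $\sqrt D$ & $\sqrt D/\epsilon$ & no\\
\citet{gupta}, \citet{zhou} & $\sqrt D$ & $\sqrt D/\epsilon$ & yes\\
This paper & $\sqrt D$ & $D\log(1+1/(\epsilon\sqrt D))$ & yes\\
\bottomrule
\end{tabular}
\caption{Bounds up to absolute constants, with no margin assumption. In the three middle rows, the count is the one implied by the total-loss bound.}
\label{tab}
\end{table}

\medskip\noindent\textbf{Cutting planes}

We use the reduction to a cutting-plane game from \citet{gollapudi}. Our geometric lemma adapts the comparison of two ellipsoids behind the method of inscribed ellipsoids \citep{tke,khachiyan}. Relaxing the set of consistent parameters at several scales is an idea from contextual search \citep{liu}, and multiplicative weights across scales appear in \citet{dewa} and \citet{sakaueA}. The new ingredient is a single concave program in which the ellipsoids of all scales share a center, together with reward terms that account for the unobserved losses.

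\section{LP Optimality and Main Algorithm}

We first state the assumptions. The first is used throughout, and the other two are alternatives.

\begin{assumption}[Boundedness]\label{as:bdd}
For every instance, $\|z\|\le1$, and the feasible region is a nonempty subset of the Euclidean unit ball.
\end{assumption}

\begin{assumption}[Realizability]\label{as:real}
There is a matrix $\Theta^*$ with $\|\Theta^*\|_F\le\bT$ such that $c=\Theta^*z$ for every instance.
\end{assumption}

Assumption~\ref{as:real} permits ties and degeneracy. The next assumption, together with Assumption~\ref{as:bdd}, is the separable setting of \citet[Assumptions 1--3]{sun}.

\begin{assumption}[Separability]\label{as:sep}
There is a matrix $\Theta^*$ with $\|\Theta^*\|_F\le\bT$ such that every instance satisfies the following.
\begin{itemize}
\item[(a)] The entries of $(c,A,b)$ lie in $[-1,1]$, and every $m\times m$ submatrix of $A$ is invertible.
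\item[(b)] The optimal solution $x^*$ is unique, its support $\mathcal B$ has size $m$, and $\|A_{\mathcal B}^{-1}\|_{\mathrm{op}}\le\bar\sigma$.
\item[(c)] For $\hat c=\Theta^*z$ and all $i\notin\mathcal B$, the reduced cost $\hat c_i-\hat c_{\mathcal B}^\top A_{\mathcal B}^{-1}A_i$ is at least $1$.
\end{itemize}
\end{assumption}

Put $R=\sqrt{1+m\bar\sigma^2}$ and $\kappa=R\bT$. The next lemma converts the margin on reduced costs into a Euclidean margin. All proofs are in the appendix.

\begin{lemma}\label{lem:lp}
Under Assumptions~\ref{as:bdd} and~\ref{as:sep}, each reduced cost of $\Theta z$ at the basis $\mathcal B$ has the form $\ip{\Theta}{G}$ with $\|G\|_F\le R$. Moreover, $(\Theta^*z)^\top(x-x^*)\ge\|x-x^*\|/R$ for every feasible $x$.
\end{lemma}

\subsection{Multiscale ellipsoid margin}

Consider the following \emph{separation game}. A vector $\theta\in\R^D$ with $\|\theta\|\le\sqrt D$ is hidden; this radius is only a convenient normalization. At step $k=1,2,\dots$, the learner queries $p_k\in\R^D$ and receives a unit vector $v_k$, called a \emph{cut}, such that
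\[
r_k\coloneqq\ip{\theta-p_k}{v_k}\ge0 .
\]
The number $r_k$ is not revealed.

At step $k$ we use the levels $j=1,\dots,J_k$, where
\[
J_k=\lceil\log_2(k+1)\rceil,\qquad \gamma_j=2^{-2^j}.
\]
Let $\mathcal C_{k,j}$ be the convex set of pairs $(u,E)$, with $u\in\R^D$ and $E$ a symmetric positive definite $D\times D$ matrix, that satisfy
\begin{equation}\label{eq:C}
\|u\|^2+\|E\|_F^2\le2D,\qquad \|Ev_s\|\le\ip{u-p_s}{v_s}+\gamma_j\quad(s<k).
\end{equation}
\emph{Program $k$} maximizes the function
\begin{equation}\label{eq:F}
\begin{split}
F_k(u,E_1,\dots,E_{J_k})={}&-\|u\|^2+\frac1{700}\sum_{s<k}\psi_s\big(\ip{u-p_s}{v_s}\big)\\
&+\sum_{j\le J_k}\Big[4^{-j}\log\det E_j+2^{-j}D\,w_{k,j}(\det E_j)^{1/(2D)}\Big]
\end{split}
\end{equation}
subject to $(u,E_j)\in\mathcal C_{k,j}$ for all $j\le J_k$. The learner computes a feasible point $(p_k,P_{k,1},\dots,P_{k,J_k})$ whose value is within $(k+1)^{-2}$ of the supremum, and queries $p_k$.

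The weights $w_{k,j}$ and the rewards $\psi_s$ depend only on earlier steps. For $j\le J_s$, call cut $s$ \emph{wide} at level $j$ if $\|P_{s,j}v_s\|>3\gamma_j$, and \emph{narrow} at level $j$ otherwise. Let $W_{k,j}$ count the cuts $s<k$ with $j\le J_s$ that are wide at level $j$. Define
\[
w_{k,j}=\Big(1+\frac1{200D}\Big)^{W_{k,j}},\qquad
\psi_s(a)=a+\sum_{\substack{j\le J_s\\ s\text{ narrow at }j}}2^{-j}\min\Big\{1,\frac{a}{\sqrt{\gamma_j}}\Big\}.
\]
Every term of $F_k$ is concave. The program is always feasible, because $(\theta,\gamma_jI)\in\mathcal C_{k,j}$.

Algorithm~\ref{alg} applies this rule to LPs. Its first $D$ updates are perceptron steps \citep{shiva}, which are needed only for the mistake bound when $\kappa^2<D$.

\begin{algorithm}[ht]
\caption{Multiscale Ellipsoid Margin}\label{alg}
\begin{algorithmic}[1]
\State Set $\Theta=0$ and $q=0$
\For{$t=1,2,\dots$}
\State Set $\Theta_t=\Theta$ and prescribe any optimal solution $x_t$ of $\mathrm{LP}(\Theta_tz_t,A_t,b_t)$
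\State Observe $x_t^*$ and form $g_t=(x_t-x_t^*)z_t^\top$
\If{$g_t\ne0$}
\State Set $q\leftarrow q+1$ and $v=g_t/\|g_t\|_F$
\State If $q\le D$, set $\Theta\leftarrow\Theta+v$; otherwise record the cut $v_{q-D}=v$
\State If $q\ge D$, solve program $q-D+1$ and set $\Theta\leftarrow p_{q-D+1}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Interpreting the formulation}

The second constraint in \eqref{eq:C} says that the ellipsoid $\{u+Ey:\|y\|\le1\}$ satisfies every past cut up to the tolerance $\gamma_j$. Its volume measures the margin of $u$ at that accuracy. Each level has its own ellipsoid, and all levels must agree on the center.

The two kinds of cuts are handled differently. A wide cut passes through a direction in which the ellipsoid is long. The learner can see this event and records it by raising $w_{k,j}$. A narrow cut may also hide a large $r_k$, which the learner cannot see. In that case $\theta$ is far from $p_k$ compared with the width of the ellipsoid, and the reward $\psi_k$ raises the objective at all such distant points.

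We will show that these changes keep the optimal value of the program below $2D$ forever. Evaluating the objective at $\theta$ then bounds both kinds of events at every level.

\section{Theoretical Analysis}

Our online upper bounds follow from one statement about the separation game.

\begin{proposition}\label{prop:game}
For every play of the separation game, the queries defined above satisfy
\[
\sum_{k=1}^K\min\{r_k,\gamma\}\le 36000\,D\gamma\log(1+1/\gamma)
\qquad\text{for all $K\ge1$ and $\gamma>0$.}
\]
The query $p_k$ can be computed with $\mathrm{poly}(D,k)$ real arithmetic operations and evaluations of $\exp$ and $\log$.
\end{proposition}

Below, $C$ and $c_0$ denote positive absolute constants. We have not tried to optimize them.

\subsection{Realizable case}

The next proposition is our main result for LPs. The algorithm is not given $T$, $\epsilon$ or $\bT$.

\begin{proposition}\label{prop:main}
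Under Assumptions~\ref{as:bdd} and~\ref{as:real}, Algorithm~\ref{alg} satisfies, for all $T$ and all $\epsilon>0$,
\begin{equation}\label{eq:main}
\sum_{t=1}^T\min\{\ell_t,\epsilon\}\le CD\epsilon\log\Big(1+\frac{\bT}{\epsilon\sqrt D}\Big).
\end{equation}
Consequently, at most $CD\log(1+\bT/(\epsilon\sqrt D))$ periods have $\ell_t\ge\epsilon$. If $\ell_{(1)}\ge\dots\ge\ell_{(T)}$ are the sorted losses, then for every integer $k\ge0$,
\begin{equation}\label{eq:trim}
\sum_{i>k}\ell_{(i)}\le C\bT\sqrt D\,\exp\Big(-\frac{k}{2CD}\Big).
\end{equation}
\end{proposition}

The proof does not use the polyhedral structure, so the proposition holds for arbitrary compact feasible sets in the unit ball. With $d=1$ and $z_t=1$, this is the setting of Table~\ref{tab}. If a nonzero estimate is required, any fixed nonzero matrix can be used for prediction when $\Theta_t=0$, since every feasible point is then an admissible $x_t$.

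\subsection{Separable case}

The same algorithm exploits a margin when there is one, without knowing its size.

\begin{proposition}\label{prop:mistake}
Under Assumptions~\ref{as:bdd} and~\ref{as:sep}, Algorithm~\ref{alg} satisfies
\[
\#\{t:x_t\ne x_t^*\}\le C\,nd\,\log\Big(1+\frac{\bT^2(1+m\bar\sigma^2)}{nd}\Big).
\]
\end{proposition}

The right-hand side is at most $C\kappa^2$, which saves a factor of order $mn$ over Proposition~5 of \citet{sun}. Once $\kappa^2$ exceeds $nd$, the dependence on $\bT$ and $\bar\sigma$ becomes logarithmic.

For i.i.d.\ data, the hard-margin version of MOM already has the optimal rate. The proof is the classical leave-one-out argument for support vector machines \citep{vapnik}. We include it to pair with the lower bound below.

\begin{proposition}\label{prop:off}
Suppose that the instances are i.i.d.\ and satisfy Assumptions~\ref{as:bdd} and~\ref{as:sep} almost surely. Let $\hat\Theta$ minimize $\|\Theta\|_F$ subject to all nonbasic reduced costs of the $T$ training samples being at least $1$. For a new instance, let $\hat x$ be any optimal solution under the objective $\hat\Theta z$. Then, over the training samples and the new instance,
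\[
\mathbb P(\hat x\ne x^*)\le\frac{\min\{\kappa^2,D\}}{T+1}.
\]
\end{proposition}

Since $2\kappa\le1+\bT^2+m\bar\sigma^2$, this is at most the square of the error bound in Proposition~1 of \citet{sun}.

\subsection{Matching lower bounds}

The lower bounds apply to every learner that outputs feasible points. It may be randomized, improper and computationally unrestricted.

\begin{proposition}\label{prop:low}
Fix $n>m\ge3$, $d\ge1$, $\bT>0$ and a learner.
\begin{itemize}
\item[(a)] For every $\epsilon>0$, some finite sequence satisfying Assumptions~\ref{as:bdd} and~\ref{as:real} forces an expected clipped loss of at least $c_0D\epsilon\log(1+\bT/(\epsilon\sqrt D))$.
\end{itemize}
Suppose in addition that $m\bar\sigma^2\ge225$ and $\kappa\ge200$.
\begin{itemize}
\item[(b)] Some finite sequence satisfying Assumptions~\ref{as:bdd} and~\ref{as:sep} forces at least $c_0D\log(1+\kappa^2/D)$ mistakes in expectation.
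\item[(c)] For every $T$, some distribution satisfying Assumptions~\ref{as:bdd} and~\ref{as:sep} forces an error probability of at least $c_0\min\{\kappa^2,D,T+1\}/(T+1)$ after $T$ samples.
\end{itemize}
\end{proposition}

For $n>m$, the assumptions already imply $m\bar\sigma^2\ge1$ and $\kappa\ge1$, so the extra conditions only raise these two thresholds by constant factors. In the stated range, inequality \eqref{eq:main} and Propositions~\ref{prop:mistake} and~\ref{prop:off} are tight in all parameters, with the probability bound capped at one.

\section{Discussions}

It is natural to try a method tuned to one accuracy and to refine that accuracy over time. The obstacle is that the learner never sees its losses. A large loss can follow an arbitrarily long run of small ones, so no scale can be retired. Program \eqref{eq:F} keeps all scales active. Their initial coefficients must be summable, and with fixed coefficients our argument would lose an unbounded factor at fine scales. The multiplicative weights $w_{k,j}$ turn this factor into an additive term. They multiply a root of the determinant, which keeps the program concave.

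The results have three limitations. First, they require consistent data and do not improve the inseparable-case bounds of \citet{sun}. \citet{sakaueB} bounds the total regret under suboptimal feedback, and we do not know whether \eqref{eq:main} has an efficient counterpart there. Second, an update is much more expensive than the $O(D^2)$ update of \citet{zhou}, and our constants are large. Third, although the clipped loss is optimal for every $\epsilon$, we do not claim that the resulting count of large losses is optimal when $\epsilon$ is much larger than $\bT/\sqrt D$.

\medskip\noindent\textbf{Concluding remarks.}
Mistake bounds under a margin and total-loss bounds without one can both be read from the clipped loss. One efficient proper algorithm attains the optimal order of this loss at every accuracy. Doing so with rank-one updates, or under noise, is left open.

\appendix
\section{Proofs}

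\subsection{Proof of Lemma~\ref{lem:lp}}

For $i\notin\mathcal B$, let $h^{(i)}\in\R^n$ equal $1$ at coordinate $i$, equal $-A_{\mathcal B}^{-1}A_i$ on $\mathcal B$, and vanish elsewhere. Since $\|A_i\|\le\sqrt m$, we have $\|h^{(i)}\|\le R$. The $i$-th reduced cost of $\Theta z$ is $\ip{\Theta}{h^{(i)}z^\top}$, which proves the first claim. Every feasible $x$ satisfies $x-x^*=\sum_{i\notin\mathcal B}x_ih^{(i)}$. Hence
\[
(\Theta^*z)^\top(x-x^*)\ge\sum_{i\notin\mathcal B}x_i\ge\|x-x^*\|/R,
\]
which is the second claim.\qed

\subsection{Proof of Proposition~\ref{prop:game}}

We first show that a large feasible ellipsoid fits halfway between any two feasible ellipsoids.

\begin{lemma}\label{lem:mid}
Let $(p,P),(u,Q)\in\mathcal C_{k,j}$ and let $v$ be a unit vector. Put
\[
a=\ip{u-p}{v},\qquad \omega=\|Pv\|,\qquad \omega'=\|Qv\|,\qquad
\Gamma=1+\frac{\max\{a^2,(\omega-\omega')^2\}}{4\omega\omega'} .
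\]
There is a matrix $M$ with $(\frac{p+u}2,M)\in\mathcal C_{k,j}$ such that
\begin{equation}\label{eq:det}
(\det M)^2\ge\Gamma\det P\det Q,\qquad
2(\det M)^{1/D}\ge(\det P)^{1/D}+(\det Q)^{1/D}.
\end{equation}
If moreover $\omega'\le a+\gamma_j$, then
\begin{itemize}
\item[(i)] $\Gamma\ge25/24$ whenever $a\ge\gamma_j$ or $\omega>3\gamma_j$;
\item[(ii)] $\Gamma\ge1+a/(24\gamma_j)$ whenever $a\ge\gamma_j$ and $\omega\le3\gamma_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $P^{-1}Q^2P^{-1}=O\Lambda^2O^\top$, with $O$ orthogonal and $\Lambda=\operatorname{diag}(\lambda_i)$ positive definite. Set $S=PO$, so that $P^2=SS^\top$ and $Q^2=S\Lambda^2S^\top$. Let $\bar u=(p+u)/2$ and $\delta=(u-p)/2$. Define positive definite matrices $M_1,M_2$ by
\[
M_1^2=S\Big(\frac{I+\Lambda}2\Big)^2S^\top,\qquad M_2^2=S\Lambda S^\top+\delta\delta^\top .
\]
The triangle and Cauchy--Schwarz inequalities give, for every $y\in\R^D$,
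\begin{equation}\label{eq:supp}
\|M_1y\|\le\tfrac12(\|Py\|+\|Qy\|),\qquad y^\top S\Lambda S^\top y\le\|Py\|\,\|Qy\| .
\end{equation}

\emph{Feasibility.} Fix a cut $s<k$, and let $\alpha,\alpha'$ be the right-hand sides of its constraint in \eqref{eq:C} at $p$ and at $u$. Then $\alpha'-\alpha=2\ip{\delta}{v_s}$, and the right-hand side at $\bar u$ is $(\alpha+\alpha')/2>0$. By \eqref{eq:supp},
\[
\|M_1v_s\|\le\frac{\alpha+\alpha'}2,\qquad
\|M_2v_s\|^2\le\alpha\alpha'+\frac{(\alpha'-\alpha)^2}4=\Big(\frac{\alpha+\alpha'}2\Big)^2 .
\]
Applying \eqref{eq:supp} to an orthonormal basis gives $\|M_i\|_F^2\le\frac12(\|P\|_F^2+\|Q\|_F^2)+\|\delta\|^2$ for $i=1,2$. Also $\|\bar u\|^2+\|\delta\|^2=\frac12(\|p\|^2+\|u\|^2)$. Thus the norm constraint holds, and both $(\bar u,M_1)$ and $(\bar u,M_2)$ lie in $\mathcal C_{k,j}$.

\emph{Determinants.} We have $\det Q=\det P\prod_i\lambda_i$ and $\det M_1=\det P\prod_i\frac{1+\lambda_i}2$. Superadditivity of the geometric mean gives the second inequality of \eqref{eq:det} for $M_1$.

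The function $f(\lambda)=(1+\lambda)^2/(4\lambda)$ is convex and at least $1$ on $(0,\infty)$. The ratio $\omega'/\omega=\|\Lambda S^\top v\|/\|S^\top v\|$ lies between the smallest and the largest $\lambda_i$. Therefore
\[
\frac{(\det M_1)^2}{\det P\det Q}=\prod_if(\lambda_i)\ge f(\omega'/\omega)=1+\frac{(\omega-\omega')^2}{4\omega\omega'} .
\]
Next, $X=S\Lambda S^\top$ has determinant $\det P\det Q$. By Cauchy--Schwarz and \eqref{eq:supp},
\[
\frac{(\det M_2)^2}{\det P\det Q}=1+\delta^\top X^{-1}\delta\ge1+\frac{\ip{\delta}{v}^2}{v^\top Xv}\ge1+\frac{a^2}{4\omega\omega'} .
\]
Whichever of $M_1,M_2$ has the larger determinant satisfies \eqref{eq:det}.

\emph{The two estimates.} Let $\xi=\max\{|a|,|\omega-\omega'|\}$. In case (i) we have $\xi\ge\gamma_j$: either $a\ge\gamma_j$, or else $\omega'<2\gamma_j$ and $\omega>3\gamma_j$. Hence $\omega'\le2\xi$ and $\omega\le3\xi$, which gives $\Gamma\ge1+1/24$. In case (ii), $\omega'\le2a$, so $4\omega\omega'\le24\gamma_ja$.
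\end{proof}

Let $\Phi_k$ denote the supremum of program $k$. The next lemma is the central estimate.

\begin{lemma}\label{lem:pot}
$\Phi_k\le2D$ for every $k$.
\end{lemma}

\begin{proof}
Write $J=J_k$ and $h(E)=(\det E)^{1/(2D)}$. Let $y=(p_k,P_1,\dots,P_J)$ be the point computed at step $k$. Take any feasible point $y^+$ of program $k+1$, and let $y'=(u,Q_1,\dots,Q_J)$ be obtained by dropping its level $J+1$, if there is one. Then $y'$ is feasible for program $k$. With $a=\ip{u-p_k}{v_k}$, it also satisfies $\|Q_jv_k\|\le a+\gamma_j$ for all $j\le J$.

Apply Lemma~\ref{lem:mid} at each level with $v=v_k$. This gives numbers $\Gamma_j\ge1$ and a feasible point $\bar y=(\frac{p_k+u}2,M_1,\dots,M_J)$ of program $k$.

\emph{Step 1: the gain at the midpoint.} By \eqref{eq:det},
\[
\big(h(P_j)+h(Q_j)\big)^2\le2\big(1+\Gamma_j^{-1/(2D)}\big)h(M_j)^2 .
\]
In particular $2h(M_j)\ge h(P_j)+h(Q_j)$. If cut $k$ is wide at level $j$, then Lemma~\ref{lem:mid}(i) gives $\Gamma_j^{-1/(2D)}\le(1-\frac1{25})^{1/(2D)}\le1-\frac1{50D}$. In that case
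\[
2h(M_j)\ge\Big(1-\frac1{100D}\Big)^{-1/2}\big(h(P_j)+h(Q_j)\big)\ge\Big(1+\frac1{200D}\Big)\big(h(P_j)+h(Q_j)\big).
\]
For wide and narrow cuts alike, we conclude that
\[
w_{k,j}\big(2h(M_j)-h(P_j)-h(Q_j)\big)\ge(w_{k+1,j}-w_{k,j})\,h(Q_j).
\]

Now consider $2F_k(\bar y)-F_k(y)-F_k(y')$ term by term. The quadratic term contributes $\|u-p_k\|^2/2\ge a^2/2$. The rewards contribute a nonnegative amount by concavity. The $j$-th log-determinant term contributes at least $4^{-j}\log\Gamma_j$. Define
\[
\mathcal G=\frac{a^2}2+\sum_{j\le J}4^{-j}\log\Gamma_j,\qquad
\mathcal H=\sum_{j\le J}2^{-j}D\,(w_{k+1,j}-w_{k,j})\,h(Q_j).
\]
Since $F_k(\bar y)\le\Phi_k$ and $F_k(y)\ge\Phi_k-(k+1)^{-2}$, we obtain
\begin{equation}\label{eq:gain}
F_k(y')+\mathcal G+\mathcal H\le2F_k(\bar y)-F_k(y)\le\Phi_k+(k+1)^{-2}.
\end{equation}

\emph{Step 2: the gain covers the new reward.} We claim that
\begin{equation}\label{eq:reward}
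\psi_k(a)\le670\,\mathcal G+6\cdot4^{-J}.
\end{equation}
If $a\le0$, then $\psi_k(a)\le0$, so assume $a>0$.

First take a narrow level $j$ with $\gamma_j\le a$. Lemma~\ref{lem:mid}(ii) and two uses of the concavity of the logarithm give
\[
\log\Gamma_j\ge\frac1{24}\log\Big(1+\frac a{\gamma_j}\Big)
\ge\frac1{24}\min\Big\{1,\frac a{\sqrt{\gamma_j}}\Big\}\log\Big(1+\frac1{\sqrt{\gamma_j}}\Big)
\ge\frac{2^j}{70}\min\Big\{1,\frac a{\sqrt{\gamma_j}}\Big\}.
\]
The last step uses $\log(1/\sqrt{\gamma_j})=2^{j-1}\log2$ and $48/\log2<70$. These levels therefore contribute at most $70\,\mathcal G$ to $\psi_k(a)$.

The rest of $\psi_k(a)$ is at most
\[
Z=a+\sum_{j\ge1:\,\gamma_j>a}2^{-j}\frac{a}{\sqrt{\gamma_j}} .
\]
If $a\ge\gamma_1=1/4$, then $Z=a\le4a^2\le8\,\mathcal G$. Otherwise, let $i\ge2$ be the smallest index with $\gamma_i\le a$. Then $\sqrt a<2^{-2^{i-2}}\le16\cdot4^{-i}$, because $2^{i-2}\ge2(i-2)$. Hence
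\[
Z\le a+\sqrt a\le\tfrac32\sqrt a\le24\cdot4^{-i}.
\]
If $i\le J$, Lemma~\ref{lem:mid}(i) gives $\mathcal G\ge4^{-i}\log(25/24)\ge4^{-i}/25$, so $Z\le600\,\mathcal G$. If $i>J$, then $Z\le6\cdot4^{-J}$. This proves \eqref{eq:reward}.

\emph{Step 3: summation.} The constraint $\|E\|_F^2\le2D$ implies $\det E\le2^{D/2}$. When level $j$ first appears its weight is $1$, so its two terms in \eqref{eq:F} add up to at most
\[
\beta_j=D\big(\tfrac12\,4^{-j}\log2+2^{1/4}\,2^{-j}\big).
\]
In particular $\Phi_1\le\beta_1$. By the definition of $F_{k+1}$,
\[
F_{k+1}(y^+)\le F_k(y')+\frac{\psi_k(a)}{700}+\mathcal H+\sum_{J_k<j\le J_{k+1}}\beta_j .
\]
Insert \eqref{eq:reward} and \eqref{eq:gain}, use $4^{-J}\le(k+1)^{-2}$, and take the supremum over $y^+$. This gives
\[
\Phi_{k+1}\le\Phi_k+\frac{1.01}{(k+1)^2}+\sum_{J_k<j\le J_{k+1}}\beta_j .
\]
Finally, $\sum_{j\ge1}\beta_j=D(\frac16\log2+2^{1/4})<1.31D$ and $1.01\sum_{k\ge1}(k+1)^{-2}<0.66$. Their sum is below $2D$.
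\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:game}]
\emph{The loss bound.} Evaluate $F_{K+1}$ at the feasible point $u=\theta$, $E_j=\gamma_jI$. The quadratic and log-determinant terms add up to at least $-D-D\log2\ge-2D$. Lemma~\ref{lem:pot} then gives
\begin{equation}\label{eq:budget}
\frac1{700}\sum_{k\le K}\psi_k(r_k)+\sum_{j\le J_{K+1}}2^{-j}D\,w_{K+1,j}\sqrt{\gamma_j}\le4D .
\end{equation}
Because $r_k\ge0$, every term here is nonnegative, including each term inside $\psi_k$. In particular $\sum_kr_k\le2800D$. This proves the claim for $\gamma\ge1/2$, where $\gamma\log(1+1/\gamma)\ge1/2$.

Let $N(s)=\#\{k\le K:r_k\ge s\}$ and fix $j\ge1$. The cuts counted by $N(\sqrt{\gamma_j})$ fall into three groups.
\begin{itemize}
\item Fewer than $2^{j-1}$ cuts have $J_k<j$.
\item Each counted cut that is narrow at level $j$ has $\psi_k(r_k)\ge2^{-j}$. By \eqref{eq:budget}, there are at most $2800D\,2^j$ of them.
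\item If some cut is wide at level $j$, then $j\le J_{K+1}$, and \eqref{eq:budget} gives $\log_2w_{K+1,j}\le2+j+2^{j-1}\le2^{j+1}$. Since $\log(1+\frac1{200D})\ge\frac1{201D}$, there are at most $279D\,2^j$ wide cuts.
\end{itemize}
Thus $N(\sqrt{\gamma_j})\le3080D\,2^j$.

For $0<s\le1/2$, take the smallest $j\ge1$ with $2^{j-1}\ge\log_2(1/s)$. Then $\sqrt{\gamma_j}\le s$ and $2^j\le4\log_2(1/s)$, so $N(s)\le18000D\log(1/s)$. For $\gamma\le1/2$ it follows that
\[
\sum_k\min\{r_k,\gamma\}=\int_0^\gamma N(s)\,ds\le18000D\gamma\Big(1+\log\frac1\gamma\Big)\le36000D\gamma\log\Big(1+\frac1\gamma\Big).
\]

\emph{Computation.} Let $J=J_k$. Then $2^J\le2k$, so $\gamma_J\ge4^{-k}$. Program $k$ has $\nu=O(JD^2)$ variables, and its feasible set lies in the ball of radius $\sqrt{2DJ}$ about the origin.

Consider the ball of radius $\gamma_J/4$ about $(\theta,\gamma_1I/2,\dots,\gamma_JI/2)$. On this ball,
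\[
\tfrac14\gamma_jI\preceq E_j\preceq\tfrac34\gamma_jI,\qquad
\ip{u-p_s}{v_s}\ge-\tfrac14\gamma_J,\qquad \|u\|\le\tfrac{17}{16}\sqrt D .
\]
Hence the ball is feasible, and $F_k\ge-4D-k$ on it. Put $\eta=(k+1)^{-2}$, and contract the ball by the factor $\eta/(12D+2k)$ towards a feasible point of value at least $\Phi_k-\eta/2$. By concavity and Lemma~\ref{lem:pot}, the contracted ball consists of feasible points of value at least $\Phi_k-\eta$. Its radius is at least $4^{-k}/\mathrm{poly}(D,k)$.

Run the central-cut ellipsoid method, which multiplies the volume by at most $e^{-1/(2\nu+2)}$ per iteration \citep{gls}. At an infeasible center, cut with a violated constraint; for positive definiteness, symmetric Gaussian elimination supplies the cut. At a feasible center, cut with a supergradient of $F_k$, or stop if it is zero. A feasible point is discarded only if its value is at most that of a feasible center already visited. After $\mathrm{poly}(D,k)$ iterations the volume is smaller than that of the contracted ball. The best feasible center visited then has value at least $\Phi_k-\eta$.
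\end{proof}

\subsection{Proof of Propositions~\ref{prop:main} and~\ref{prop:mistake}}

Set $\theta=\sqrt D\,\Theta^*/\bT$. In a period with $g_t\ne0$, let $v=g_t/\|g_t\|_F$. The optimality of $x_t$ gives $\ip{\Theta_t}{v}\le0$. We also have $\ip{\theta}{v}\ge0$, by the optimality of $x_t^*$ under Assumption~\ref{as:real} and by Lemma~\ref{lem:lp} under Assumption~\ref{as:sep}. The updates after the first $D$ therefore form a play of the separation game, with $r_k\ge\ip{\theta}{v_k}\ge0$.

Each perceptron step raises $\|\Theta\|_F^2$ by at most $1$. So for $q\le D$, the sum of the first $q$ vectors $v$ has norm at most $\sqrt q$. Over the perceptron steps this gives $\sum\ip{\theta}{v}\le D$, and hence
\[
\sum\min\{\ip{\theta}{v},\gamma\}\le D\min\{1,\gamma\}\le2D\gamma\log(1+1/\gamma).
\]
Adding Proposition~\ref{prop:game}, we obtain for all $\gamma>0$
\begin{equation}\label{eq:all}
\sum_{\text{all updates}}\min\{\ip{\theta}{v},\gamma\}\le36002\,D\gamma\log(1+1/\gamma).
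\end{equation}

\emph{Realizable case.} Here $\ell_t=\ip{\Theta^*}{g_t}$ and $\|g_t\|_F\le2$. Thus $\ell_t=0$ in periods without an update, and $\ell_t\le2\bT\ip{\theta}{v}/\sqrt D$ in the others. Taking $\gamma=\epsilon\sqrt D/\bT$ in \eqref{eq:all} proves \eqref{eq:main}. Dividing by $\epsilon$ gives the count.

Letting $\epsilon\to\infty$ gives \eqref{eq:trim} for $k=0$. For $k\ge1$, put $y=k/(CD)$ and $\epsilon=\bT/(\sqrt D(e^y-1))$. At most $k$ losses are $\epsilon$ or larger, so \eqref{eq:main} gives
\[
\sum_{i>k}\ell_{(i)}\le CD\epsilon y=C\bT\sqrt D\,\frac{y}{e^y-1}\le C\bT\sqrt D\,e^{-y/2}.
\]

\emph{Separable case.} By Lemma~\ref{lem:lp}, every mistake has $g_t\ne0$ and $\ip{\Theta^*}{v}\ge1/R$. After $q\le D$ mistakes we thus have $q/R\le\bT\sqrt q$, that is, $q\le\kappa^2$. If $\kappa^2<D$, the perceptron phase never ends, and the number of mistakes is at most $\kappa^2\le D\log_2(1+\kappa^2/D)$.

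If $\kappa^2\ge D$, take $\gamma=\sqrt D/\kappa$ in \eqref{eq:all}. Every summand equals $\gamma$, so there are at most $36002D\log(1+\kappa/\sqrt D)$ mistakes. The claim follows since $\kappa/\sqrt D\le\kappa^2/D$.\qed

\subsection{Proof of Proposition~\ref{prop:off}}

Take $T+1$ samples. Let $\Theta$ be the minimum-norm solution for all of them, and let $\Theta^{(t)}$ be the solution with sample $t$ removed. By Lemma~\ref{lem:lp}, the constraints have the form $\ip{\Theta}{G}\ge1$ with $\|G\|_F\le R$.

The optimality conditions give $\Theta=\sum_G\alpha_GG$, with $\alpha_G\ge0$ supported on tight constraints. By Carath\'eodory's theorem for cones, we may assume that at most $D$ multipliers are nonzero. Taking the inner product with $\Theta$ gives $\sum_G\alpha_G=\|\Theta\|_F^2\le\bT^2$.

Let $\alpha_t$ and $H_t$ be the sums of $\alpha_G$ and of $\alpha_GG$ over the constraints of sample $t$. The matrix $\Theta^{(t)}$ satisfies all other constraints, and $\Theta$ is feasible for the smaller problem. These two facts give
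\[
\ip{\Theta-H_t}{\Theta^{(t)}-\Theta}\ge0,\qquad \ip{\Theta^{(t)}}{\Theta-\Theta^{(t)}}\ge0 .
\]
Adding them yields $\|\Theta-\Theta^{(t)}\|_F\le\|H_t\|_F\le R\alpha_t$.

If $\Theta^{(t)}$ admits an optimal solution other than $x_t^*$ on sample $t$, then one of its nonbasic reduced costs there is at most $0$. This forces $\|\Theta-\Theta^{(t)}\|_F\ge1/R$, and so $\alpha_t\ge1/R^2$. At most $\min\{D,\kappa^2\}$ indices $t$ have this property. The bound follows because the samples are exchangeable.\qed

\subsection{Proof of Proposition~\ref{prop:low}}

We embed independent binary searches in LPs that satisfy the assumptions. Coordinatewise constructions are standard for such lower bounds \citep{stbo,sakaueA}. The work here is to obtain the factor $m\bar\sigma^2$ with bounded entries.

\emph{A comparison LP.} Fix $\rho\ge1$, an index $k\in\{4,\dots,n\}$ and a threshold $\tau\in[0,1]$. Split the indices outside $\{1,2,3,k\}$ into a set $\mathcal I$ of size $m-3$ and the remainder $\mathcal J$. With $\mu=1/(8\rho)$, impose $x\ge0$ and the $m$ equations
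\begin{align*}
x_1/\rho+\tau x_3-\sum_{j\in\mathcal J}x_j&=2\mu, & x_k/\rho-x_3&=\mu,\\
x_2+x_3+\sum_{j\in\mathcal J}x_j&=\mu, & x_i/\rho&=\mu/m\quad(i\in\mathcal I).
\end{align*}
Every nonnegative solution of the third equation extends uniquely to a feasible point, with $x_1\in[\frac18,\frac38]$ and $x_k\in[\frac18,\frac28]$. All feasible points have $\|x\|_1\le7/8$.

Suppose that $c_1=\beta>0$, $c_2=c_3=0$, and all other costs lie in $[0,\beta]$. Put $\Delta=c_k-\tau\beta$, so $|\Delta|\le\beta$. On the feasible region,
\begin{equation}\label{eq:obj}
c^\top x=\text{const}+\rho\Delta\,x_3+\sum_{j\in\mathcal J}(\rho\beta+c_j)x_j .
\end{equation}
The optimal basis is $\{1,k,2\}\cup\mathcal I$ if $\Delta>0$, and $\{1,k,3\}\cup\mathcal I$ if $\Delta<0$. In both cases the basic variables are positive, and the nonbasic reduced costs are at least $\rho|\Delta|$. Solving the equations directly shows that both inverse basis matrices have norm at most $(1+\sqrt2)\rho<3\rho$.

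\emph{The random parameter.} Let $D'=(n-3)d$, so $D/4\le D'\le D$. Take integers $1\le N\le D'$ and $L\ge1$, and set $\beta=\bT/\sqrt{2N}$. Choose $N$ positions $(k,i)$ of an $n\times d$ matrix with $k\ge4$. Fill them with independent uniform draws from
\[
\{\beta(2q+1)2^{-L-1}:q=0,\dots,2^L-1\}.
\]
Put $\beta$ in the first row of each column that contains a chosen position, and zeros elsewhere. The resulting matrix $\Theta^*$ has $\|\Theta^*\|_F^2\le2N\beta^2=\bT^2$.

For each chosen position $(k,i)$, present $L$ comparison LPs with $z=e_i$. Let the thresholds follow a binary search for $\Theta^*_{k,i}/\beta$ in $[0,1]$. In each of these $NL$ periods, $|\Delta|\ge\beta2^{-L-1}$, and the sign of $\Delta$ is a fair coin given everything the learner has seen. It suffices to prove each bound on average over $\Theta^*$.

\emph{Part (a).} Take $\rho=1$. By \eqref{eq:obj}, a feasible $x$ loses at least $|\Delta|(\mu-x_2)$ if $\Delta>0$, and at least $|\Delta|(\mu-x_3)$ if $\Delta<0$. One of $\mu-x_2$ and $\mu-x_3$ is at least $1/16$. So in each period the loss is at least $\beta2^{-L-5}$ with probability at least $1/2$.

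Take $N=D'$ and write $y=\bT/(\epsilon\sqrt D)$. Since $\beta\ge\bT/(2\sqrt D)$, the expected clipped loss is at least
\[
\tfrac18DL\epsilon\min\{1,\,y\,2^{-L-6}\}.
\]
Choose $L=\max\{1,\lfloor\log_2y\rfloor\}$. The expression is $\Omega(D\epsilon\log y)$ for $y\ge2$ and $\Omega(D\epsilon y)$ for $y<2$. This proves (a).

\emph{Meeting Assumption~\ref{as:sep}.} Take $\rho=\bar\sigma\sqrt m/15\ge1$, and use $c=\Theta^*z/\beta\in[0,1]^n$ as the true cost. Let $U$ be an orthogonal $m\times m$ matrix with entries at most $\sqrt{2/m}$ in absolute value, such as the discrete cosine matrix. Multiply the equations on the left by $\frac{\sqrt m}5U$. This changes neither the feasible region nor the reduced costs.

Each original column, and the original right-hand side, has $\ell_1$ norm at most $3$. The new entries are therefore at most $3\sqrt2/5<1$ in absolute value. The two inverse basis matrices now have norm below $15\rho/\sqrt m=\bar\sigma$.

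Next perturb $A$ slightly so that all its $m\times m$ submatrices are invertible. The original feasible region is nonempty and bounded, so $\|Ax\|$ is bounded away from zero on nonnegative unit vectors. The perturbed regions are therefore uniformly bounded and, by compactness, lie in any given neighborhood of the original region once the perturbation is small enough.

Only finitely many values of $\Theta^*$ occur. By continuity, we can choose the perturbation as a function of $(k,\tau)$ alone so that the region stays in the unit ball, the strict bounds on the entries and inverse bases persist, the basic variables stay positive, and the nonbasic reduced costs of $\Theta^*z$ stay at least $\rho\beta2^{-L-2}$. Assumptions~\ref{as:bdd} and~\ref{as:sep} then hold whenever
\[
N4^L\le K\coloneqq\rho^2\bT^2/32 .
\]
The hypotheses give $K\ge\kappa^2/7232\ge4$.

\emph{Part (b).} The two possible optimal solutions differ, so the expected number of mistakes is at least $NL/2$. Take $N=\min\{D',\lfloor K/4\rfloor\}$ and $L=\lfloor\log_4(K/N)\rfloor\ge1$. If $K<4D'$, then $NL\ge K/8=\Omega(\kappa^2)$. Otherwise $NL\ge\frac12D'\log_4(K/D')$ with $K/D'\ge4$. In both cases $NL=\Omega(D\log(1+\kappa^2/D))$.

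\emph{Part (c).} Take $L=1$ and $N=\min\{D',\lfloor K/4\rfloor,T+1\}$. Give probability $1/(T+1)$ to each of the $N$ instances with $\tau=1/2$. Give the remaining probability to the instance with $\tau=0$ at the first chosen position. That instance always has $\Delta\ge\beta/4$, so it satisfies the assumptions and reveals nothing.

With probability $\frac N{T+1}(1-\frac1{T+1})^T\ge\frac{N}{e(T+1)}$, the test instance has $\tau=1/2$ and is absent from the training data. The learner then errs with probability at least $1/2$. Since $N=\Omega(\min\{\kappa^2,D,T+1\})$, this proves (c).\qed

\end{document}
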